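# Optimal additive noise for pointwise maximal leakage under a Gaussian prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an adversary knows the Gaussian prior of a system's state, Gaussian noise cannot bring the pointwise maximal leakage (PML) below a chi-squared quantile, however large its variance. This paper asks which noise should be added instead, and answers exactly in every dimension. Among all additive noises of a given power, measured relative to the prior covariance, the uniform distribution on an ellipsoid of the prior has the stochastically smallest leakage. It attains every $(\varepsilon,\delta)$-PML privacy level with $\varepsilon>0$ and $0<\delta<1$, and it is the unique noise that does so with least power. The proof rests on a comparison theorem for Gaussian convolutions that strengthens the convex-order comparison given by rearrangement inequalities. We then realize the optimal noise for the entire trajectory of a linear system through its Kalman innovations model. At a fixed privacy level, the least noise power per sample grows linearly with the horizon, and we determine the constant. A smart-building example illustrates the design.

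## I. Introduction

Measurements of a physical process are often shared with parties who already know its model, and hence the distribution of its state. A privacy guarantee should then limit what the released data add to this knowledge. Pointwise maximal leakage (PML) [1], [2] does so by measuring the largest factor by which an observation raises the probability of an event concerning the state.

Liu, Kawano and Cao [3] developed PML for linear Gaussian systems. They showed that the leakage of a Gaussian mechanism equals the mutual information plus half a chi-squared variable. The law of the second term does not depend on the noise level. Consequently, a whole range of privacy levels is out of reach, and this range widens with the number of released values. In this paper, we treat the entire noise distribution as the design variable and find the best one.

*Literature Review:* The designs in [3], and the estimator designs in its sequel [4], optimize the covariance of a Gaussian noise and take the chi-squared restriction as a standing condition. The behavior of the Gaussian mechanism under post-processing is studied in [5]. Optimal PML mechanisms on finite alphabets are studied in [6].

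Uniform noise is known to be optimal for some other criteria. For maximal leakage, which depends on the prior only through its support, it minimizes an upper bound within a class of product noises [7], and it is exactly optimal for a scalar secret confined to an interval [8]. These results use the fact that uniform laws have the lowest peak density for a given moment; see also [9]. We use this fact too. However, the distribution of PML depends on the whole output density, so controlling the peak is not enough. The answer also depends on the privacy notion: for differential privacy with small $\delta$, Gaussian noise is asymptotically optimal among additive noises in high dimension [10].

On the analytic side, Riesz's rearrangement inequality [11] compares integrals of convex functions of a convolution, such as those defining Rényi entropies [12]. The failure probability of PML is not of this form. Our proof instead uses a differential inequality for the volumes of level sets, an idea taken from Nicola and Tilli [13] and Kulikov [14]. It also uses a perimeter bound for inner parallel sets, recently obtained in work on Robin eigenvalues [15], [16].

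*Contributions:* The main results are as follows.

1. Among all noises with a given peak density, uniform noise on an ellipsoid of the prior minimizes every tail probability of the leakage. No symmetry or unimodality is assumed, and the dimension is arbitrary.
2. This noise is the unique minimizer of noise power under an $(\varepsilon,\delta)$-PML constraint. Its radius is determined by a scalar equation.
3. For linear time-invariant (LTI) systems, we give a causal realization of the optimal noise for a whole trajectory and determine its cost over long horizons.

*Organization:* Section II gives an example and the definitions. Section III solves the static problem, and Section IV treats trajectories. Section V returns to the example, and Section VI concludes. The longer proofs are in the appendices.

*Notation:* The Euclidean norm of a vector and the volume of a set are both written $|\cdot|$. In $\mathbb R^m$, $B(x,r)$ is the ball with center $x$ and radius $r$, $B_r=B(0,r)$, and $\sigma(r)$ is the area of $\partial B_r$, with $\sigma\equiv2$ if $m=1$. The perimeter of a set $E$ is $\operatorname{Per}(E)$. The standard Gaussian density on $\mathbb R^m$ is $\gamma$. The scalar standard Gaussian density and distribution function are $\varphi$ and $\Phi$, and
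$$\Lambda(z):=\varphi(z)+z\Phi(z)=\int_{-\infty}^z\Phi(x)\,dx .$$
The chi-squared quantile function is $\mathbf F^{-1}_{\chi^2_m}$. Logarithms are natural.

## II. Motivation and Definitions

### A. Motivating Example

In the smart-building model of [3], the temperature deviation of a zone obeys
$$X_{k+1}=0.75X_k+W_k,\qquad W_k\sim\mathcal N(0,0.4).$$
The adversary knows the stationary law $\mathcal N(0,0.9143)$, and the sensor transmits $Y_k=X_k+V_k$.

Suppose that the leakage may exceed $\varepsilon$ with probability at most $10^{-3}$. With Gaussian noise, a single reading requires $\varepsilon>5.41$, and a trajectory of 100 readings requires $\varepsilon>74.7$. Neither a larger variance nor correlation over time changes these numbers. We would like to know whether another noise removes the restriction, and how much noise is really necessary.

### B. Pointwise Maximal Leakage

Let $X\sim\mathcal N(\mu_X,\Sigma_{XX})$ with $\Sigma_{XX}\succ0$, and let $C\in\mathbb R^{m\times n}$ have rank $m$. An *additive mechanism* is
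$$Y=CX+V,\tag{1}$$
where $V$ is independent of $X$ and has an arbitrary, publicly known law. Put
$$S:=C\Sigma_{XX}C^\top,\qquad \|v\|_S:=|S^{-1/2}v|.$$
The *relative power* of the noise is $\mathbb E\|V\|_S^2/m$. For a scalar output, it is the noise-to-signal ratio.

**Definition 2.1** ([2], [3]). The PML from $X$ to $y$ is
$$\ell(X\to y):=\log\operatorname*{ess\,sup}_x\frac{f_{X|Y}(x\mid y)}{f_X(x)},$$
with value $+\infty$ if the posterior has no density. The mechanism is *$(\varepsilon,\delta)$-PML private* if $\mathbb P[\ell(X\to Y)>\varepsilon]\le\delta$. ◁

For additive mechanisms, the leakage has a simple form.

**Lemma 2.2.** *If $V$ has a bounded density, then*
$$\ell(X\to y)=\log\frac{\|f_V\|_\infty}{f_Y(y)}.\tag{2}$$
*Otherwise, $\ell(X\to Y)=\infty$ almost surely.*

*Proof.* Let $Z=CX$, and let $\nu_y$ be the law of $y-V$. The posterior of $Z$ is $f_Z(z)\nu_y(dz)/f_Y(y)$. Since $f_Z>0$ everywhere, it has a density with respect to the prior exactly when $V$ has a density, and that density is $f_V(y-z)/f_Y(y)$. Given $Z$, the variables $X$ and $Y$ are independent. Hence the posterior-to-prior ratio for $X$ is the one for $Z$, evaluated at $z=Cx$. ∎

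For $V\sim\mathcal N(0,\Theta)$, formula (2) gives $\ell=\frac12\log\det(I+S\Theta^{-1})+\frac12\xi$ with $\xi\sim\chi^2_m$, as found in [3]. Gaussian noise therefore requires
$$\varepsilon>\tfrac12\mathbf F^{-1}_{\chi^2_m}(1-\delta).\tag{3}$$

## III. Optimal Noise in Static Cases

In this section, we first compare the leakage of an arbitrary noise with that of a uniform one. We then use the comparison to solve the design problem.

### A. A Sharp Lower Bound on the Leakage Distribution

**Definition 3.1.** The *ellipsoidal mechanism* of radius $R>0$ is (1) with $V$ uniform on $\{v:\|v\|_S\le R\}$. Its noise covariance is $\theta S$, where $\theta=R^2/(m+2)$ is its relative power. ◁

For $s\ge0$ and any unit vector $e$, define
$$u_R(s):=\int_{B(se,R)}\gamma(x)\,dx,\qquad D_m(\varepsilon,R):=\frac1{|B_R|}\int_{\{y:\,u_R(|y|)<e^{-\varepsilon}\}}u_R(|y|)\,dy.\tag{4}$$
Here $u_R(s)$ is the noncentral chi-squared distribution function with $m$ degrees of freedom and noncentrality $s^2$, evaluated at $R^2$. Thus $D_m$ reduces to a one-dimensional integral of a standard function.

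The following theorem is our first main result.

**Theorem 3.2.** *Let $V$ have a bounded density, and define $R$ by $\|f_V\|_\infty\sqrt{\det S}\,|B_R|=1$. Then*
$$\mathbb P[\ell(X\to Y)>\varepsilon]\ \ge\ D_m(\varepsilon,R)\qquad\text{for all }\varepsilon>0.\tag{5}$$
*The ellipsoidal mechanism of radius $R$ attains equality for all $\varepsilon>0$.*

*Proof.* See Appendix A. ∎

Since the same noise is extremal at every threshold, nothing is gained by adapting the shape of the noise to a particular $\varepsilon$.

### B. Ellipsoidal Mechanisms for Privacy Preservation

Our second main result gives the optimal design.

**Theorem 3.3.** *Let $\varepsilon>0$ and $\delta\in(0,1)$. The function $D_m(\varepsilon,\cdot)$ is nonincreasing, and the equation $D_m(\varepsilon,R^*)=\delta$ has a unique solution. Put $\theta^*=\theta_m^*(\varepsilon,\delta):=(R^*)^2/(m+2)$. Then the following hold.*

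*i) The ellipsoidal mechanism of radius $R$ is $(\varepsilon,\delta)$-PML private if and only if $R\ge R^*$.*

*ii) For every strictly increasing $c:[0,\infty)\to[0,\infty)$, the ellipsoidal mechanism of radius $R^*$ is the unique minimizer of $\mathbb E\,c(\|V\|_S)$ among all $(\varepsilon,\delta)$-PML private additive mechanisms. In particular, the least relative power is $\theta^*$.*

*iii) Every $(\varepsilon,\delta)$-PML private additive mechanism with finite noise covariance $\Theta$ satisfies $\det\Theta\ge\det(\theta^*S)$.*

*iv) For fixed $m$ and $\varepsilon$, with $z:=\Phi^{-1}(e^{-\varepsilon})$,*
$$\lim_{\delta\to0}\delta^2\,\theta_m^*(\varepsilon,\delta)=\frac{m^2}{m+2}\,\Lambda(z)^2.\tag{6}$$

*Proof.* See Appendix B. ∎

Thus restriction (3) comes from the Gaussian noise, and the Gaussian prior does not impose it. Every pair $(\varepsilon,\delta)$ is attainable. At fixed $\varepsilon$, however, a small $\delta$ costs power of order $\delta^{-2}$ for every additive noise.

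The result can also be stated for a fixed noise budget.

**Corollary 3.4.** *Among all additive mechanisms of relative power at most $\theta$, the ellipsoidal mechanism of radius $\sqrt{(m+2)\theta}$ minimizes $\mathbb P[\ell(X\to Y)>\varepsilon]$ simultaneously for all $\varepsilon>0$.*

*Proof.* By Lemma 2.2, we may assume that $V$ has a bounded density. With $R$ as in Theorem 3.2, inequality (20) in Appendix B gives $R^2/(m+2)\le\theta$. The claim follows from (5) and the monotonicity of $D_m(\varepsilon,\cdot)$. ∎

**Remark 3.5.** Exact optimality is proved for costs that depend on $\|V\|_S$, and for the determinant of the covariance. For a general weight $M\succ0$, item iii) and the arithmetic–geometric mean inequality give
$$\mathbb E[V^\top MV]\ge m\theta^*\det(MS)^{1/m},$$
while the ellipsoidal mechanism achieves $\theta^*\operatorname{trace}(MS)$. These agree when $M$ is a multiple of $S^{-1}$, which is always the case for scalar outputs. We make no optimality claim for mechanisms whose noise depends on the state. ◁

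### C. Relationships with Other Information Measures

Write $\operatorname{Ent}$ for differential entropy. For a noise with bounded density and finite variance, (2) gives
$$\mathbb E\,\ell(X\to Y)=I(X;Y)+\big(\operatorname{Ent}(V)+\log\|f_V\|_\infty\big).$$
The bracket equals $m/2$ for Gaussian noise and vanishes for uniform noise. This explains why Gaussian noise is poorly suited to PML.

Theorem 3.2 also has a formulation without privacy. Let $G$ be standard Gaussian, let $U$ be uniform on a ball, and let $V$ satisfy $\|f_V\|_\infty=\|f_U\|_\infty$, with $U$ and $V$ independent of $G$. Then $-\log f_{V+G}(V+G)$ is stochastically larger than $-\log f_{U+G}(U+G)$. Taking expectations of monotone functions shows that $U+G$ has the smaller Rényi entropy of every order, a consequence also available from rearrangement [12]. The stochastic ordering corresponds to the nonconvex integrands $x\mathbf 1_{\{x\ge\tau\}}$, which that argument does not cover.

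## IV. Private Release of Trajectories

In this section, we protect an entire state trajectory against an adversary who records all outputs. Consider
$$X_{k+1}=AX_k+W_k,\qquad Y_k=CX_k+V_k,\qquad k=0,\dots,T-1.\tag{7}$$
Here $X_0\sim\mathcal N(0,\Sigma_0)$ and $W_k\sim\mathcal N(0,Q)$ are mutually independent, $\Sigma_0,Q\succ0$, and $C$ has rank $m$. The matrix $A$ need not be stable. The noise sequence is independent of the state sequence, but it may have any dependence over time.

Stacking states and outputs gives an instance of (1) with output dimension $N=mT$. Let $S_T\succ0$ be the covariance of the stacked $CX_k$. To generate the optimal noise, run the Kalman recursion for the noiseless output, starting from $P_0=\Sigma_0$:
$$\Gamma_k=CP_kC^\top,\qquad K_k=AP_kC^\top\Gamma_k^{-1},\qquad P_{k+1}=AP_kA^\top+Q-K_k\Gamma_kK_k^\top .$$

**Corollary 4.1.** *Draw $(U_0,\dots,U_{T-1})$, independently of the plant, uniformly from the centered ball in $\mathbb R^N$ whose radius solves $D_N(\varepsilon,R^*)=\delta$. Set $\zeta_0=0$ and*
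$$\zeta_{k+1}=A\zeta_k+K_k\Gamma_k^{1/2}U_k,\qquad V_k=C\zeta_k+\Gamma_k^{1/2}U_k.\tag{8}$$
*Then the state trajectory is $(\varepsilon,\delta)$-PML private with respect to the output trajectory. Among all noise sequences with this property, this one has the least relative power, namely $\theta_N^*(\varepsilon,\delta)$, and the minimizing law is unique.*

*Proof.* Since $P_{k+1}\succeq Q$, each $\Gamma_k$ is invertible. System (8) is the innovations model of $(CX_k)$ [17]. Thus the linear map $\mathcal T:(U_k)\mapsto(V_k)$ satisfies $\mathcal T\mathcal T^\top=S_T$, and it sends the uniform law on $B_{R^*}$ to the uniform law on $\{\|v\|_{S_T}\le R^*\}$. Apply Theorem 3.3. ∎

The horizon must be fixed in advance, but each $Y_k$ can be released at time $k$. The noise at that time has covariance $\theta_N^*\operatorname{Cov}(CX_k)$. The next theorem shows how this factor depends on the horizon.

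**Theorem 4.2.** *Fix $\delta\in(0,1)$.*

*i) Fix $\varepsilon>0$, put $z=\Phi^{-1}(e^{-\varepsilon})$, and let $a>0$ be the unique solution of*
$$\Phi(z+a)-\exp\!\big(-\varepsilon-az-a^2/2\big)=\delta.\tag{9}$$
*Then $\theta_N^*(\varepsilon,\delta)/N\to1/a^2$ as $N\to\infty$.*

*ii) Fix a leakage rate $\bar\varepsilon>0$. Then $\theta_N^*(N\bar\varepsilon,\delta)\to1/(e^{2\bar\varepsilon}-1)$.*

*Proof.* See Appendix C. ∎

For comparison, convexity of $x\mapsto\log(1+1/x)$ shows that the best Gaussian noise has covariance proportional to $S_T$. When (3) holds in dimension $N$, its relative power is
$$\Big[\exp\Big(\big(2\varepsilon-\mathbf F^{-1}_{\chi^2_N}(1-\delta)\big)/N\Big)-1\Big]^{-1}.$$
For large $N$, Gaussian noise is therefore infeasible in case i), and also in case ii) if $\bar\varepsilon<1/2$. If $\bar\varepsilon>1/2$, its power tends to $1/(e^{2\bar\varepsilon-1}-1)$. At equal power, Gaussian noise asymptotically leaks half a nat per scalar sample more than the optimal noise.

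## V. Application to Privacy-Aware Aggregation

### A. Optimal Noise Design

We return to Section II-A and consider the aggregation problem of [3]. Three zones release one reading each, using independent zero-mean noises, and a fusion center averages the readings. The mean-square aggregation error is $\mathcal J=\sum_i\operatorname{Var}(V_i)/9$.

By Theorem 3.3, each zone should use uniform noise on $[-R\sqrt S,R\sqrt S]$, where $S=0.9143$. Evaluating (4) for $m=1$, the radius and an auxiliary threshold $t>0$ are determined by
$$\Phi(R-t)-\Phi(-R-t)=e^{-\varepsilon},\qquad \Lambda(R-t)-\Lambda(-R-t)=\delta R.\tag{10}$$

### B. Numerical Example

For $\delta=10^{-3}$, solving (10) gives the following approximate values.

| $\varepsilon$ | Least Gaussian variance | $R^*$ | Least variance over all noises |
|---|---|---|---|
| 5 | infeasible | 2.19 | 1.46 |
| 6 | 0.410 | 0.737 | 0.166 |
| 7 | 0.0400 | 0.259 | 0.0205 |
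| 8 | 0.0052 | 0.0945 | 0.0027 |

With the levels $(\varepsilon_1,\varepsilon_2,\varepsilon_3)=(6,7,8)$ used in [3], $\mathcal J$ falls from about $0.051$ to about $0.021$. No other choice of independent additive noises lowers it further.

## VI. Conclusion

We have shown that, under a Gaussian prior, uniform noise on an ellipsoid of the prior is the optimal additive noise for PML in every dimension and at every privacy level. It removes the chi-squared restriction of Gaussian mechanisms and has a causal realization for LTI systems. Open problems include the exact optimum for quadratic costs that are not matched to the prior, and the extension to non-Gaussian priors.

## Appendix A: Proof of Theorem 3.2

By (2), the law of the leakage is unchanged by an invertible affine transformation of $Y$. We may therefore assume that $CX$ is standard Gaussian. Put
$$g:=f_V/\|f_V\|_\infty,\qquad u:=g*\gamma .$$
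Then $0\le g\le1$, $\int g=|B_R|$, $f_Y=u/|B_R|$, and $\ell(X\to y)=-\log u(y)$. For $g=\mathbf 1_{B_R}$, we have $u(y)=u_R(|y|)$, which proves the equality statement.

We repeatedly use the bathtub principle [11, Theorem 1.14]: among functions with values in $[0,1]$ and a prescribed mass, the indicator of a sublevel set of a cost function minimizes the integrated cost. It gives $u\le u_R(0)$. Equality at some point forces $g$ to be the indicator of a ball, in which case (5) is an equality. From now on, we assume $u<u_R(0)$ everywhere.

**(Step 1)** We collect some facts about radial functions. Let $h(z)$ be the average of $e^{z\omega_1}$ over the unit sphere in $\mathbb R^m$, and put $b=h'/h$. Then
$$h''+(m-1)h'/z=h,\qquad 0<b(z)<1\quad(z>0).$$
In particular, $y\mapsto h(R|y|)$ solves $\Delta f=R^2f$.

Write $h(z)=\sum_j a_jz^{2j}$. The differential equation gives $2(j+1)a_{j+1}=a_j/(m+2j)$. Hence $b(z)/z$ is the mean of the decreasing sequence $1/(m+2j)$ under weights proportional to $a_jz^{2j}$, and it is nonincreasing in $z$. Since $b'=1-b^2-(m-1)b/z$, the resulting inequality $b'\le b/z$ reads
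$$1/b(z)-b(z)\le m/z.\tag{11}$$

Let $\kappa(R,s):=(2\pi)^{-m/2}\sigma(R)e^{-(R^2+s^2)/2}$. Differentiating (4) gives
$$\partial_Ru_R(s)=\kappa(R,s)h(Rs),\qquad -\partial_su_R(s)=\int_{B(se,R)}(e\cdot x)\,\gamma(x)\,dx=\kappa(R,s)h'(Rs).\tag{12}$$
Thus $u_R$ is strictly decreasing, and we can define smooth positive functions $w$ and $H$ by
$$u(y)=u_R(w(y)),\qquad H(y):=h(Rw(y)).$$
Since $u$ vanishes at infinity, the sublevel sets of $w$ are bounded.

**(Step 2)** We show that $H$ satisfies a linear differential inequality. This is a bound of Li–Yau type [18] for initial data in $[0,1]$, with equality for balls of radius $R$.

**Lemma A.1.** *On $\mathbb R^m$, $|\nabla H|\le RH$ and $\Delta H\le R^2H$.*

*Proof.* Fix $y$, and put $s=w(y)$ and $\tau=u(y)$. Choose a unit vector $e$ with $\nabla u(y)=|\nabla u(y)|e$. We have
$$\tau=\int g(y+x)\gamma\,dx,\quad \nabla u(y)=\int g(y+x)\,x\,\gamma\,dx,\quad \Delta u(y)=\int g(y+x)(|x|^2-m)\gamma\,dx .$$
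Write $H=\Psi(u)$. By (12), $\Psi'(u_R(s))=-R/\kappa(R,s)<0$. Differentiating this identity in $s$ gives $\Psi''(\tau)=-\alpha\Psi'(\tau)$, where $\alpha:=s/|u_R'(s)|$. Hence, at $y$,
$$\Delta H=\Psi'(\tau)\big(\Delta u-\alpha|\nabla u|^2\big).\tag{13}$$

The bathtub principle, applied with a half-space, gives the bound $|\nabla u(y)|\le\varphi(\Phi^{-1}(\tau))$ of [19]. The Gaussian isoperimetric inequality [20] states that a set of Gaussian measure $\tau$ has Gaussian perimeter at least $\varphi(\Phi^{-1}(\tau))$. Applied to $B(se,R)$, it gives
$$\varphi(\Phi^{-1}(\tau))\le\partial_Ru_R(s)=\kappa(R,s)H(y).$$
Together, these bounds prove $|\nabla H(y)|\le RH(y)$.

For the Laplacian, we compare with all balls of Gaussian measure $\tau$. For $t\ge0$, define $r(t)$ by $u_{r(t)}(t)=\tau$, so that $r(s)=R$. Put $\mathcal K_t=B(te,r(t))$ and
$$p(t):=\int_{\mathcal K_t}(e\cdot x)\gamma\,dx,\qquad J(t):=\int_{\mathcal K_t}\big(|x|^2-m-2t\,e\cdot x\big)\gamma\,dx .$$
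The ball $\mathcal K_t$ is a sublevel set of the polynomial in the second integral. The bathtub principle therefore gives
$$\Delta u(y)-2t|\nabla u(y)|\ge J(t)\qquad\text{for all }t\ge0.\tag{14}$$
This polynomial is constant on $\partial\mathcal K_t$, and the Gaussian measure of $\mathcal K_t$ does not depend on $t$. Thus the boundary term in $J'$ vanishes, and $J'=-2p$.

Next, $p(t)/t$ is nonincreasing. Indeed, with $z=rt$, (12) shows that $r'=b(z)$ and that $p(t)/t$ is a constant multiple of $r^me^{-(r^2+t^2)/2}h'(z)/z$. By (11),
$$\frac d{dt}\log\frac{p(t)}t=\Big(\frac mr-r\Big)b-t+(r+tb)\Big(\frac1b-\frac mz\Big)=r\Big(\frac1b-b-\frac mz\Big)\le0 .$$

Since $1/\alpha=p(s)/s$, the function $J(t)+t^2/\alpha$ has derivative $2t\,(p(s)/s-p(t)/t)$. It is therefore smallest at $t=s$. Taking $t=\alpha|\nabla u(y)|$ in (14), we obtain
$$\Delta u(y)-\alpha|\nabla u(y)|^2\ \ge\ J(t)+t^2/\alpha\ \ge\ J(s)+s^2/\alpha=\int_{\mathcal K_s}(|x|^2-m)\gamma\,dx-\alpha p(s)^2 .$$
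The right side is the value of $\Delta f-\alpha|\nabla f|^2$ for $f=u_R(|\cdot|)$ at distance $s$ from the origin. Multiply by $\Psi'(\tau)<0$ and apply (13) to both $u$ and $f$. Since $\Psi(f)=h(R|\cdot|)$, this gives $\Delta H(y)\le R^2h(Rs)=R^2H(y)$. ∎

**(Step 3)** We turn Lemma A.1 into a bound on level surfaces. These need not be convex or connected, so we use the following geometric lemma. It is due to [15], [16], and Appendix D proves the form needed here.

**Lemma A.2.** *Let $m\ge2$, and let $\Omega\subset\mathbb R^m$ be nonempty, bounded and open. Define $\rho>0$ by*
$$\sigma(\rho)=\inf\{\operatorname{Per}(E):E\supset\Omega,\ E\text{ bounded}\}.$$
*There is a bounded open set $O\supset\Omega$ such that $d:=\operatorname{dist}(\cdot,\mathbb R^m\setminus O)$ satisfies $d\le\rho$ and*
$$\int_O\psi(d(x))\,dx\le\int_0^\rho\psi(t)\,\sigma(\rho-t)\,dt\quad\text{for every continuous }\psi\ge0 .$$

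**Lemma A.3.** *Let $m\ge2$ and $t>0$, and let $\Omega$ be a bounded open set with smooth boundary and $|\Omega|\ge|B_t|$. Let $H>0$ be smooth with $\Delta H\le R^2H$. Suppose that $q:=\partial_\nu H/H$ lies in $(0,R]$ on $\partial\Omega$, where $\nu$ is the outward normal. Then*
$$\int_{\partial\Omega}\frac1q\ \ge\ \frac{\sigma(t)}{R\,b(Rt)}.$$

*Proof.* Take $\rho$, $O$ and $d$ from Lemma A.2. The isoperimetric inequality gives $\rho\ge t$. Following the method of interior parallels (compare [21]), define
$$\beta:=R\,b(R\rho),\qquad \eta:=\frac{h(R(\rho-d))}{R\,h'(R\rho)},\qquad \mathcal E:=|\nabla\eta|^2+R^2\eta^2 .$$
The function $\eta$ is Lipschitz, satisfies $0<\eta\le1/\beta$, and equals $1/\beta$ outside $O$. Also, $1/\beta>1/R$.

The radial function $v(x)=h(R|x|)/(Rh'(R\rho))$ solves $\Delta v=R^2v$, with $v=1/\beta$ and $\partial_\nu v=1$ on $\partial B_\rho$. Lemma A.2 and Green's formula give
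$$\int_O\mathcal E\le\int_{B_\rho}\big(|\nabla v|^2+R^2v^2\big)=\frac{\sigma(\rho)}\beta.\tag{15}$$
The divergence theorem gives Picone's inequality:
$$\int_{\partial\Omega}q\eta^2=\int_\Omega\Big(|\nabla\eta|^2-\Big|\nabla\eta-\eta\frac{\nabla H}H\Big|^2+\eta^2\frac{\Delta H}H\Big)\le\int_\Omega\mathcal E.\tag{16}$$

To use the bound $q\le R$, define, for $x\ge0$,
$$F(x):=\min_{0<q\le R}\Big(\frac1q+qx^2\Big)=\begin{cases}1/R+Rx^2,&x\le1/R,\\ 2x,&x\ge1/R.\end{cases}$$
Then $0\le F'(x)\le2Rx$, so $|\nabla F(\eta)|\le2R\eta|\nabla\eta|\le\mathcal E$. Moreover, $F(\eta)\le2/\beta$, with equality outside $O$.

For $0<\lambda<2/\beta$, the set $\Omega\cup\{F(\eta)<\lambda\}$ is bounded and contains $\Omega$. Its perimeter is therefore at least $\sigma(\rho)$. Its boundary is contained in
$$\big(\partial\Omega\cap\{F(\eta)\ge\lambda\}\big)\ \cup\ \big(\{F(\eta)=\lambda\}\setminus\overline\Omega\big).$$
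Integrating over $\lambda$ and using the coarea formula, we get
$$\frac{2\sigma(\rho)}\beta\le\int_{\partial\Omega}F(\eta)+\int_{O\setminus\overline\Omega}|\nabla F(\eta)|\le\int_{\partial\Omega}\frac1q+\int_{\partial\Omega}q\eta^2+\int_{O\setminus\overline\Omega}\mathcal E .$$
By (16) and (15), the last two terms sum to at most $\sigma(\rho)/\beta$. Thus $\int_{\partial\Omega}1/q\ge\sigma(\rho)/(Rb(R\rho))$. This bound is nondecreasing in $\rho$, because $m\ge2$ and $z/b(z)$ is nondecreasing. As $\rho\ge t$, the lemma follows. ∎

**(Step 4)** Put $\mu(t):=|\{w\le t\}|$. We claim that, for every regular value $t>0$ of $w$,
$$\mu(t)\ge|B_t|\quad\Longrightarrow\quad\int_{\{w=t\}}\frac1{|\nabla w|}\ge\sigma(t).\tag{17}$$

For $m\ge2$, take $\Omega=\{w<t\}$. On its boundary, $q=Rb(Rt)|\nabla w|>0$. Lemma A.1 supplies the remaining hypotheses of Lemma A.3, which gives (17).

For $m=1$, the level set contains at least two points, so it suffices to prove $|w'|\le1$. Fix $y$, put $s=w(y)>0$, and assume by reflection that $u'(y)\ge0$. Choose $c_1,c_2$ so that $x-c_1-c_2/\gamma(x)$ vanishes at $x=s\pm R$. Since $\gamma(s+R)<\gamma(s-R)$, we have $c_2>0$. The function is thus strictly concave, positive on $I=(s-R,s+R)$, and nonpositive elsewhere. Hence
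$$\int\big(\mathbf 1_I(x)-g(y+x)\big)\big((x-c_1)\gamma(x)-c_2\big)\,dx\ge0 .$$
The functions $\mathbf 1_I$ and $g(y+\cdot)$ have the same Lebesgue integral and the same Gaussian integral. The terms with $c_1$ and $c_2$ therefore cancel, leaving $u'(y)\le|u_R'(s)|$. This is $|w'(y)|\le1$.

**(Step 5)** We prove (5). If $e^{-\varepsilon}\ge u_R(0)$, both sides equal one. Otherwise, $e^{-\varepsilon}=u_R(t_0)$ for some $t_0>0$, and (5) is equivalent to
$$\int_{\{w>t_0\}}u\ \ge\ \int_{t_0}^\infty u_R(t)\,\sigma(t)\,dt.\tag{18}$$

First suppose that $\mu(t_0)\le|B_{t_0}|$. Riesz's inequality [11, Theorem 3.7] states that $\int f_1\,(f_2*f_3)$ does not decrease when three nonnegative functions are replaced by their symmetric decreasing rearrangements. Write $g^\star$ for the rearrangement of $g$. Riesz's inequality and the bathtub principle give
$$\int_{\{w\le t_0\}}u\le\int g^\star\,(\mathbf 1_{B_{t_0}}*\gamma)\le\int_{B_R}\mathbf 1_{B_{t_0}}*\gamma=\int_{B_{t_0}}u_R(|y|)\,dy .$$
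Subtracting from the common total mass $|B_R|$ gives (18).

Now suppose that $\mu(t_0)>|B_{t_0}|$. By Sard's theorem and the coarea formula, every measurable $\psi\ge0$ satisfies
$$\int\psi(w(y))\,dy\ge\int_0^\infty\psi(t)\Big(\int_{\{w=t\}}\frac1{|\nabla w|}\Big)dt.\tag{19}$$
Let $t_1:=\inf\{t>t_0:\mu(t)<|B_t|\}$. If $t_1$ were finite, (17) and (19) would give
$$\mu(t_1)\ge\mu(t_0)+|B_{t_1}|-|B_{t_0}|>|B_{t_1}| .$$
Since $\mu$ is nondecreasing, the strict inequality would persist slightly beyond $t_1$, a contradiction. Thus the conclusion of (17) holds for almost every $t>t_0$. Taking $\psi=u_R\mathbf 1_{(t_0,\infty)}$ in (19) gives (18). ∎

## Appendix B: Proof of Theorem 3.3

**(Step 1)** We show that $D_m(\varepsilon,\cdot)$ is nonincreasing. Put $\tau=e^{-\varepsilon}$, and define $R_0$ by $u_{R_0}(0)=\tau$. For $R\le R_0$, $D_m(\varepsilon,R)=1$. For $R>R_0$, the solution $t(R)>0$ of $u_R(t)=\tau$ is real analytic by the implicit function theorem, and it tends to zero as $R\downarrow R_0$. Hence $D_m(\varepsilon,\cdot)$ is continuous, and it is analytic on $(R_0,\infty)$.

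Let $\vartheta=R^{-2}$ and $v(y,\vartheta)=u_R(R|y|)$. This is the convolution of $\mathbf 1_{B_1}$ with the density of $\mathcal N(0,\vartheta I)$. It solves $\partial_\vartheta v=\frac12\Delta v$, and it is log-concave in $y$ because convolution preserves log-concavity. The set $\{v\ge\tau\}$ is a ball $B_r$, and
$$|B_1|\big(1-D_m(\varepsilon,R)\big)=\int_{B_r}v .$$
On $\partial B_r$, we have $dr/d\vartheta=\Delta v/(2|\nabla v|)$. Therefore,
$$\frac d{d\vartheta}\int_{B_r}v=\sigma(r)\,\frac{v\Delta v-|\nabla v|^2}{2|\nabla v|}\bigg|_{\partial B_r}\le0,$$
since the numerator is $v^2\Delta\log v$. Thus $D_m$ is nonincreasing in $R$.

**(Step 2)** We let $R\to\infty$. The ball $B((R+x)e,R)$ increases to a half-space, so $u_R(R+x)\uparrow\Phi(-x)$ and $t(R)-R\to-z$. By dominated convergence,
$$R\,D_m(\varepsilon,R)=m\int_{t(R)-R}^\infty\Big(1+\frac xR\Big)^{m-1}u_R(R+x)\,dx\ \longrightarrow\ m\Lambda(z).$$
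In particular, $D_m\to0$. A nonconstant, nonincreasing analytic function is strictly decreasing. Hence $R^*$ exists and is unique, and item i) follows. Also, $R^*\to\infty$ and $\delta R^*\to m\Lambda(z)$ as $\delta\to0$, which proves iv).

**(Step 3)** We prove ii) and iii). If a probability density $f$ is at most $1/|B_R|$, and $f_R$ is the uniform density on $B_R$, then
$$\int c(|x|)(f-f_R)\,dx=\int\big(c(|x|)-c(R)\big)(f-f_R)\,dx\ge0.\tag{20}$$
The last integrand is nonnegative, and equality requires $f=f_R$ almost everywhere.

Let $V$ be the noise of an $(\varepsilon,\delta)$-PML private mechanism. By Lemma 2.2, it has a bounded density. Theorem 3.2 and item i) then show that the density of $\tilde V=S^{-1/2}V$ is at most $1/|B_{R^*}|$. Item ii) follows from (20).

If $\tilde V$ has covariance $\tilde\Theta$, then
$$(\det\tilde\Theta)^{1/(2m)}\,\tilde\Theta^{-1/2}(\tilde V-\mathbb E\tilde V)$$
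has the same peak density and has second moment $m(\det\tilde\Theta)^{1/m}$. Applying (20) with $c(r)=r^2$ gives $(\det\tilde\Theta)^{1/m}\ge\theta^*$, which is iii). ∎

## Appendix C: Proof of Theorem 4.2

After whitening, the output of the ellipsoidal mechanism is $Y=U+G$, where $U$ is uniform on $B_R\subset\mathbb R^N$ and $G$ is an independent standard Gaussian vector.

**(Proof of i))** Let $R=N/a$ for an arbitrary $a>0$. If $s-R$ stays bounded, then
$$|se_1+G|-s=\frac{2sG_1+|G|^2}{|se_1+G|+s}=G_1+\frac a2+o_{\mathbb P}(1).$$
Hence $u_R(R+x)\to\Phi(-x-a/2)$. The threshold defined by $u_R(t)=e^{-\varepsilon}$ therefore satisfies $t-R\to-z-a/2$.

Since $(|U|/R)^N$ is uniform on $[0,1]$, $R-|U|$ converges in law to $E/a$, where $E$ is standard exponential. By rotational invariance, $|Y|-R$ converges in law to $G_1+a/2-E/a$, with $E$ and $G_1$ independent. Consequently,
$$D_N(\varepsilon,N/a)=\mathbb P[|Y|>t]\ \longrightarrow\ \mathbb P[G_1+E/a<z+a].$$
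Conditioning on $G_1$ shows that this limit equals $\Phi(z+a)-e^{-az-a^2/2}\Phi(z)$, the left side of (9). Its probabilistic form shows that it increases continuously and strictly from $0$ to $1$ with $a$. Thus (9) has a unique solution $a$, and the monotonicity of $D_N$ gives $R^*/N\to1/a$.

**(Proof of ii))** Fix $\theta>0$ and let $R^2=(N+2)\theta$. Stirling's formula gives
$$\log|B_R|=\frac N2\log(2\pi e\theta)+O(\log N).$$
It follows that $f_U$ is at most $N^{O(1)}$ times the density of $\mathcal N(0,\theta I)$. Hence $f_Y\le N^{O(1)}f_0$, where $f_0$ is the density of $\mathcal N(0,(1+\theta)I)$. In the other direction, $\mathbb P[f_Y(Y)<f_0(Y)/N]\le1/N$.

Since $|Y|^2/N\to1+\theta$ in probability, (2) gives $\ell(X\to Y)/N\to\frac12\log(1+1/\theta)$ in probability. Thus $D_N(N\bar\varepsilon,R)$ tends to zero if $\theta>1/(e^{2\bar\varepsilon}-1)$, and to one if $\theta<1/(e^{2\bar\varepsilon}-1)$. The claim follows from monotonicity. ∎

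## Appendix D: Proof of Lemma A.2

The estimate is proved in [15], [16] using capacities. The curvature argument below also appears in the appendix of [16].

We use the extended Minkowski inequality [22, Theorem 1.1]. If $E\subset\mathbb R^m$ is nonempty, bounded and open with smooth boundary, and $\mathcal M$ is the sum of the principal curvatures of $\partial E$, then
$$\int_{\partial E}|\mathcal M|\ge c_m\operatorname{Per}(E^*)^{\frac{m-2}{m-1}},\qquad c_m:=(m-1)\,\sigma(1)^{\frac1{m-1}}.\tag{21}$$
Here $E^*$ is the strictly outward minimizing hull of $E$. We only need that it is a bounded set containing $E$. The cited theorem covers $m\ge3$. For $m=2$, (21) says that a closed curve has total absolute curvature at least $2\pi$.

**(Step 1)** We construct $O$. Inclusions between sets of finite perimeter are understood up to null sets. Call a bounded set *outward minimizing* if no bounded superset has smaller perimeter.

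Intersecting a set with a ball does not increase its perimeter. By compactness and lower semicontinuity, the infimum defining $\rho$ is therefore attained by a set $E_0$, which is outward minimizing. Let $O$ be the union of all open balls $B$ with $|B\setminus E_0|=0$. Then $O$ is bounded and $\Omega\subset O\subset E_0$. Put $O_t=\{d>t\}$ and $t_*=\max d$.

We show that each $O_t$, $t>0$, is outward minimizing. The inequality
$$\operatorname{Per}(E\cap E')+\operatorname{Per}(E\cup E')\le\operatorname{Per}(E)+\operatorname{Per}(E')$$
shows that intersecting a bounded set with an outward minimizing set does not increase its perimeter. By iteration and lower semicontinuity, countable intersections of outward minimizing sets are outward minimizing. This applies to $E_t:=\bigcap_j(E_0+z_j)$, where $(z_j)$ is dense in $B_t$.

Clearly $O_t\subset E_t$. Conversely, continuity of translation in $L^1$ gives $|(E_t-z)\setminus E_0|=0$ for all $z\in B_t$. By Fubini's theorem, $d\ge t$ almost everywhere on $E_t$. Since $|\nabla d|=1$ almost everywhere in $O$, the set $\{d=t\}$ is null. Hence $E_t=O_t$ up to a null set.

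It follows that $L(t):=\operatorname{Per}(O_t)$ is nonincreasing, with $0<L\le\sigma(\rho)$ on $(0,t_*)$. The coarea formula gives
$$\int_O\psi(d)=\int_0^{t_*}\psi(t)L(t)\,dt.\tag{22}$$
For $0\le\phi\in C_c^\infty(O)$ and $\epsilon>0$, we have $\{d+\epsilon\phi>t\}\supset O_t$. By the coarea formula again, $\int|\nabla(d+\epsilon\phi)|\ge\int|\nabla d|$. Differentiating at $\epsilon=0$ shows that $\Delta d\le0$ in $O$, in the sense of distributions.

**(Step 2)** We derive a differential inequality for $L$. Fix $0\le\chi\in C_c^\infty(0,t_*)$. Let $d_j$ be standard mollifications of $d$, and put $\epsilon_j=\|d_j-d\|_\infty\to0$. For large $j$, the functions $\chi(d_j)$ are supported in a fixed compact subset of $O$. On this subset, $\Delta d_j\le0$. The Hessians $\nabla^2d_j$ are also uniformly bounded above there, because $d$ is locally semiconcave in $O$.

Let $\nu_j=\nabla d_j/|\nabla d_j|$, taken to be a fixed unit vector at critical points, and put
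$$n_j:=\nu_j^\top(\nabla^2d_j)\nu_j,\qquad T_j:=\Delta d_j-n_j .$$
On regular level sets of $d_j$, $|T_j|=|\mathcal M|\,|\nabla d_j|$.

By Alexandrov's theorem, $d$ has a second-order expansion at almost every point of $O$. At such a point, $\nabla d_j\to\nabla d$ and $\nabla^2d_j\to\nabla^2d$. Moreover, $d$ is affine along the segment to a nearest boundary point, which has direction $-\nabla d$. Thus $n_j\to0$ almost everywhere. Since $T_j\le-n_j$, both positive parts $n_j^+$ and $T_j^+$ tend to zero almost everywhere. They are uniformly bounded by semiconcavity.

Now $|T_j|=-T_j+2T_j^+\le-\Delta d_j+n_j^++2T_j^+$. The coarea formula, integration by parts and (22) give
$$\int\chi(t)\Big(\int_{\{d_j=t\}}|\mathcal M|\Big)dt\le\int\chi(d_j)|T_j|\le\int\chi'(d_j)|\nabla d_j|^2+o(1)\ \longrightarrow\ \int\chi'(t)L(t)\,dt .$$

The set $\{d_j>t\}$ contains the outward minimizing set $O_{t+\epsilon_j}$, so its hull has perimeter at least $L(t+\epsilon_j)$. Applying (21) for almost every $t$, and then Fatou's lemma, we obtain
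$$c_m\int\chi\,L^{\frac{m-2}{m-1}}\,dt\le\int\chi'L\,dt .$$
Since $L$ is monotone, this implies $-L'\ge c_mL^{(m-2)/(m-1)}$ almost everywhere on $(0,t_*)$.

**(Step 3)** Define $\varrho(t)$ by $\sigma(\varrho(t))=L(t)$. This function is positive, nonincreasing and at most $\rho$, and Step 2 gives $\varrho'\le-1$ almost everywhere. Hence $\varrho(t)\le\rho-t$ on $(0,t_*)$. It follows that $t_*\le\rho$ and $L(t)\le\sigma(\rho-t)$. Substituting into (22) proves the lemma. ∎

## References

[1] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Pointwise maximal leakage," *IEEE Trans. Inf. Theory*, vol. 69, no. 12, pp. 8054–8080, 2023.

[2] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Pointwise maximal leakage on general alphabets," in *IEEE Int. Symp. Inf. Theory*, pp. 388–393, 2023.

[3] L. Liu, Y. Kawano, and M. Cao, "Privacy protection under the exposure of systems' prior information," arXiv:2511.10771, 2025.

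[4] L. Liu, Y. Kawano, and M. Cao, "Design of privacy-preserving estimators under prior information exposure," arXiv:2610.16556, 2026.

[5] S. Saeidian, "On the information leakage envelope of the Gaussian mechanism," arXiv:2601.08986, 2026.

[6] L. Grosse, S. Saeidian, and T. J. Oechtering, "Extremal mechanisms for pointwise maximal leakage," *IEEE Trans. Inf. Forensics Security*, vol. 19, pp. 7952–7967, 2024.

[7] I. Issa, A. R. Esposito, and M. Gastpar, "Generalization error bounds for noisy, iterative algorithms via maximal leakage," in *Conf. Learning Theory*, pp. 4952–4976, 2023.

[8] J. Pääkkönen, "Uniform noise minimises maximal leakage under an absolute-moment budget: A Hartley-type law," arXiv:2612.01399, 2026.

[9] S. Bobkov and M. Madiman, "The entropy per coordinate of a random vector is highly constrained under convexity conditions," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

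[10] Y. Wei, A. Bienstock, and A. Polychroniadou, "Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy," arXiv:2606.08681, 2026.

[11] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. American Mathematical Society, 2001.

[12] L. Wang and M. Madiman, "Beyond the entropy power inequality, via rearrangements," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[13] F. Nicola and P. Tilli, "The Faber–Krahn inequality for the short-time Fourier transform," *Invent. Math.*, vol. 230, 2022.

[14] A. Kulikov, "Functionals with extrema at reproducing kernels," *Geom. Funct. Anal.*, vol. 32, 2022.

[15] L. Zhao, "An isoperimetric inequality for the first Robin eigenvalue with a negative boundary parameter," arXiv:2612.01460, 2026.

[16] "Isoperimetric inequalities for the first Robin eigenvalue with negative boundary parameter," arXiv:2612.34539, 2026.

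[17] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Dover, 2005.

[18] P. Li and S.-T. Yau, "On the parabolic kernel of the Schrödinger operator," *Acta Math.*, vol. 156, 1986.

[19] D. Bakry and M. Ledoux, "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator," *Invent. Math.*, vol. 123, 1996.

[20] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, 1975.

[21] L. Brasco, M. d. M. González, and M. Ispizua, "A Steklov version of the torsional rigidity," arXiv:2207.04816, 2022.

[22] V. Agostiniani, M. Fogagnolo, and L. Mazzieri, "Minkowski inequalities via nonlinear potential theory," *Arch. Ration. Mech. Anal.*, vol. 244, 2022; arXiv:1906.00322.
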